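# STRONG CONVERGENCE OF GENERAL ITERATIVE ALGORITHMS UNDER A UNIFORMLY GÂTEAUX DIFFERENTIABLE NORM: THE SUMMING BASIS OF $c_0$ AS THE MINIMAL OBSTRUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive self-mapping, with a fixed point, of a Banach space with a uniformly Gâteaux differentiable (UG) norm. Let $\Sigma$ be the convex hull of the summing basis of $c_0$. We prove that the general implicit algorithm for $T$ converges strongly unless $\Sigma$ embeds uniformly in the countable power of the range of $T$. We also give a divergent example whose range embeds uniformly in the closure of $\Sigma$. For affine mappings we obtain an isomorphic characterization: convergence holds in all UG spaces isomorphic to subspaces of $X$ if and only if $X$ contains no affine uniform copy of $\Sigma$. For arbitrary nonexpansive mappings, the same property holds for a Banach lattice exactly when it does not contain $c_0$, and for a space of nontrivial type exactly when it is reflexive.

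*2020 Mathematics Subject Classification.* 47H09, 47J26, 46B03, 46B80.

*Key words and phrases.* Nonexpansive mapping, general iterative algorithm, uniformly Gâteaux differentiable norm, summing basis, uniform embedding.

## 1. Introduction

Let $E$ be a real Banach space with a uniformly Gâteaux differentiable norm (a *UG space*), and let $J:E\to E^*$ be its normalized duality mapping. Let $T:E\to E$ be nonexpansive, with $Fix(T)\ne\emptyset$.

We call $(A,h,\gamma)$ *admissible* if $A$ is a bounded linear operator on $E$, the mapping $h:E\to E$ is continuous and bounded on bounded sets, $\gamma>0$, and there are $k\in(0,1)$ and $\bar\gamma>\gamma k$ such that
$$\langle Ax,Jx\rangle\ge\bar\gamma\|x\|^2,\qquad \langle h(x)-h(y),J(x-y)\rangle\le k\|x-y\|^2,\qquad\forall x,y\in E.$$
The general implicit algorithm is defined, for small $t>0$, by
$$x_t=t\gamma h(x_t)+(I-tA)Tx_t.\tag{1.1}$$
We say that $T$ has the *convergence property* if $x_t$ converges strongly as $t\to0$ for every admissible triple.

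For $A=I$, $\gamma=1$ and constant $h$, convergence was proved by Browder [2] in Hilbert spaces and by Reich [19] in uniformly smooth spaces. Versions for reflexive UG spaces appear in Takahashi and Ueda [23] and in Morales and Jung [15]. Moudafi [16] introduced the viscosity term, and Marino and Xu [13] combined it with the operator $A$.

In 2017, Jung [9] proved that (1.1) converges on a closed subspace of a reflexive UG space, provided that the space is strictly convex or that its weakly compact convex subsets have the fixed point property. A closed subspace of a UG space is again a UG space, so we take the domain to be all of $E$. A 2026 preprint of OpenAI [17] establishes the fixed point property for all reflexive spaces, which removes Jung's proviso.

All these results rest on weak compactness. The smoothness hypothesis is much milder, since every separable Banach space has an equivalent UG norm [5, Section II.6]. In this paper we determine what can prevent convergence once reflexivity is dropped.

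Let $\Sigma$ be the set of finitely supported probability vectors $\mu=(\mu_n)_{n\ge1}$, with the metric
$$d(\mu,\nu)=\max_n|\bar\mu_n-\bar\nu_n|,\qquad \bar\mu_n=\sum_{j\ge n}\mu_j.$$
The mapping $\mu\mapsto(\bar\mu_n)$ identifies $\Sigma$ with the convex hull of the summing basis of $c_0$. A *uniform embedding* is an injection which is uniformly continuous together with its inverse. For a metric space $(M,\rho)$, the power $M^{\mathbb N}$ carries the metric $\sum_i2^{-i}\min\{1,\rho(x_i,y_i)\}$.

Our results concern nonexpansive self-mappings of UG spaces that have a fixed point.

**(A)** If $T$ fails the convergence property, then $\Sigma$ embeds uniformly in $T(D)^{\mathbb N}$ for some ball $D$ (Theorem 3.3). The property does fail for a mapping whose range embeds uniformly in the completion of $\Sigma$ (Theorem 3.5). Thus the range of this one counterexample embeds uniformly in the countable power of the closed range of every other.

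**(B)** Let $X$ be any Banach space. All affine $T$, on all UG spaces isomorphic to subspaces of $X$, have the convergence property if and only if there is no affine uniform embedding of $\Sigma$ in $X$ (Theorem 3.6).

**(C)** The property in (B), with affine mappings replaced by arbitrary nonexpansive ones, holds for a Banach lattice if and only if it does not contain $c_0$. It holds for a space of nontrivial type if and only if the space is reflexive (Corollary 3.7).

When $h$ is a contraction, the convergence property passes to the explicit algorithms of [9] under the step conditions used there (Theorem 3.4).

To prove (A), we start at a fixed point, move by small steps in one direction, and apply a resolvent of $T$ after each step. The UG property makes the end point depend uniformly continuously on the partial sums of the step lengths. This produces a mapping on $\Sigma$. Either its values cluster at a new fixed point, or it keeps successive elements of $\Sigma$ apart.

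Compositions of resolvents at separated scales also occur in [1], following [17], but we use no result of those papers. The use of the summing basis against uniform embeddings goes back to Raynaud [18] and Kalton [10], and Lemma 2.7(a) is Kalton's iterated limit argument. The operator in (B) is of the kind used by Fonf, Lin and Wojtaszczyk [7] to show that mean ergodicity can fail. The work in (B) is to make it nonexpansive for a UG norm.

## 2. Preliminaries and lemmas

In a UG space, $x\mapsto\langle e,Jx\rangle$ is uniformly continuous on bounded sets for each $e$, and
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{2.1}$$
A norm is UG if and only if its dual norm is *weak\* uniformly rotund*: whenever $\|f_i\|=\|g_i\|=1$ and $\|f_i+g_i\|\to2$, we have $f_i-g_i\to0$ weak\* [5, Section II.6]. An equivalent weak\* lower semicontinuous norm on $E^*$ is the dual of an equivalent norm on $E$.

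For a convex function $\Psi$ we write
$$\operatorname{gap}\Psi(f,g)=\tfrac12\Psi(f)+\tfrac12\Psi(g)-\Psi\big(\tfrac{f+g}2\big)\ge0.$$

**Lemma 2.1** ([4]). *Let $S:E\to E$ be continuous, and suppose that $\langle Sx-Sy,J(x-y)\rangle\le c\|x-y\|^2$ for some $c<1$ and all $x,y$. Then $S$ has a unique fixed point.*

**Lemma 2.2** ([24]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-c_n)s_n+c_n\delta_n+\sigma_n$, where $c_n\in[0,1]$, $\sum c_n=\infty$, $\limsup\delta_n\le0$, $\sigma_n\ge0$ and $\sum\sigma_n<\infty$. Then $s_n\to0$.*

**Lemma 2.3** ([22]). *Let $\{x_n\}$ and $\{z_n\}$ be bounded, with $x_{n+1}=\beta_nx_n+(1-\beta_n)z_n$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. If $\limsup(\|z_{n+1}-z_n\|-\|x_{n+1}-x_n\|)\le0$, then $z_n-x_n\to0$.*

A real sequence $\{\xi_n\}$ has $l$ *$\varepsilon$-jumps* if there are $m_1<n_1\le m_2<\dots\le m_l<n_l$ with $|\xi_{n_i}-\xi_{m_i}|>\varepsilon$ for every $i$.

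**Lemma 2.4.** *If $|\xi_n|\le b$ and $\{\xi_n\}$ has at most $L$ $\varepsilon$-jumps, then*
$$\Big|\sum_n(\mu_n-\nu_n)\xi_n\Big|\le2\varepsilon+2b(L+1)\,d(\mu,\nu),\qquad\forall\mu,\nu\in\Sigma.$$

*Proof.* Split $\mathbb N$ into intervals, starting a new one whenever $\xi_n$ differs by more than $\varepsilon$ from the first value on the current one. There are at most $L+1$ intervals. Replacing each $\xi_n$ by the first value on its interval changes the sum by at most $2\varepsilon$. The sum of $\mu_n-\nu_n$ over any interval has modulus at most $2d(\mu,\nu)$. $\square$

For finite sets, $\mathbf m<\mathbf n$ means $\max\mathbf m<\min\mathbf n$. We write $\mu<\nu$ if the supports satisfy this relation; then $d(\mu,\nu)=1$.

A mapping $F:\Sigma\to M$ is *separating* if it is uniformly continuous and
$$\inf_{\mu<\nu}\rho(F\mu,F\nu)>0.$$
We call $M$ *$\Sigma$-free* if there is no separating mapping into $M$. Any space that embeds uniformly in a $\Sigma$-free space is $\Sigma$-free. Uniformly continuous mappings on $\Sigma$ are bounded, so only the bounded subsets of $M$ matter.

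Let $\omega_F$ denote the modulus of continuity of $F$, and let $u_{\mathbf m}$ be the uniform probability on a finite set $\mathbf m$. For infinite $\mathbb L\subset\mathbb N$, put
$$\Sigma_r(\mathbb L)=\{\mu\in\Sigma:\operatorname{supp}\mu\subset\mathbb L,\ \max_n\mu_n\le1/r\}.$$
These sets shrink as $r$ increases and $\mathbb L$ decreases. Each contains pairs $\mu<\nu$.

**Lemma 2.5.** *Let $F:\Sigma\to M$ be uniformly continuous. Suppose that $F\circ\Theta$ is not separating for any affine isometric embedding $\Theta:\Sigma\to\Sigma$. Then:*

(a) *For each infinite $\mathbb M\subset\mathbb N$ and $\varepsilon>0$, there are $r$ and an infinite $\mathbb L\subset\mathbb M$ with $\operatorname{diam}F(\Sigma_r(\mathbb L))\le\varepsilon$.*

(b) *There are $\mu^j\in\Sigma$ with $\min\operatorname{supp}\mu^j\to\infty$ such that $\{F\mu^j\}$ is Cauchy.*

*Proof.* (a) Put $\delta=\varepsilon/8$ and choose $r$ with $\omega_F(1/r)\le\delta$. Given $\mu\in\Sigma_r(\mathbb N)$ and $1\le i\le r$, let $m_i$ be the least $n$ with $\mu_1+\dots+\mu_n\ge i/r$. The $m_i$ are distinct points of $\operatorname{supp}\mu$, and $d(\mu,u_{\mathbf m})\le1/r$ for $\mathbf m=\{m_1,\dots,m_r\}$.

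By Ramsey's theorem there is an infinite $\mathbb L\subset\mathbb M$ such that the numbers $\rho(Fu_{\mathbf m},Fu_{\mathbf n})$, for $r$-element subsets $\mathbf m<\mathbf n$ of $\mathbb L$, are either all greater than $3\delta$ or all at most $3\delta$.

In the first case $\rho(F\mu,F\nu)>\delta$ whenever $\mu<\nu$ in $\Sigma_r(\mathbb L)$. Take $r$-element subsets $\mathbf b_1<\mathbf b_2<\cdots$ of $\mathbb L$ and put $\Theta\mu=\sum_n\mu_nu_{\mathbf b_n}$. This is an affine isometric embedding and $F\circ\Theta$ is separating, a contradiction.

In the second case, compare any two $r$-element subsets of $\mathbb L$ with a third lying beyond both. This gives $\operatorname{diam}F(\Sigma_r(\mathbb L))\le6\delta+2\delta=\varepsilon$.

(b) By (a) there are decreasing sets $\Sigma_{r_j}(\mathbb L_j)$, with $\min\mathbb L_j\ge j$, whose images have diameter at most $1/j$. Choose $\mu^j$ in the $j$th set. $\square$

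**Lemma 2.6.** *The following are equivalent:* (a) *$M$ is $\Sigma$-free;* (b) *$M^{\mathbb N}$ is $\Sigma$-free;* (c) *$\Sigma$ does not embed uniformly in $M^{\mathbb N}$.*

*Proof.* Assume (a), and suppose that $(F_i):\Sigma\to M^{\mathbb N}$ is separating. Then there are $l$ and $\delta>0$ with $\max_{i\le l}\rho(F_i\mu,F_i\nu)\ge\delta$ whenever $\mu<\nu$. Applying Lemma 2.5(a) successively to $F_1,\dots,F_l$ gives a contradiction. So (a) implies (b). Uniform embeddings are separating, so (b) implies (c).

Suppose that $F:\Sigma\to M$ is separating. For integers $0\le i<l$, define a Lipschitz mapping $\Theta_{l,i}:\Sigma\to\Sigma$ by
$$\overline{(\Theta_{l,i}\mu)}_n=\max\{0,\min\{1,l\bar\mu_n-i\}\}.$$
If $d(\mu,\nu)\ge2/l$, then, after interchanging $\mu$ and $\nu$ if necessary, $\bar\mu_n\le i/l<(i+1)/l\le\bar\nu_n$ for some $n$ and $i$. Hence $\Theta_{l,i}\mu<\Theta_{l,i}\nu$. For each $l$ there are only finitely many $i$, so $\mu\mapsto(F\Theta_{l,i}\mu)_{l,i}$ is a uniform embedding in $M^{\mathbb N}$. Thus (c) implies (a). $\square$

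**Lemma 2.7.** *The following are $\Sigma$-free:*

(a) *weakly compact subsets of Banach spaces, and reflexive spaces;*

(b) *Banach lattices containing no isomorphic copy of $c_0$;*

(c) *$\ell_p$-sums, $1\le p<\infty$, of sequences of $\Sigma$-free Banach spaces.*

*Proof.* (a) Suppose that $F$ takes values in a weakly compact set and is separating with infimum $\delta$. Choose $r$ with $\omega_F(1/r)<\delta/2$. Write $G(\mathbf m)=Fu_{\mathbf m}$ for $\mathbf m=\{m_1<\dots<m_r\}$. Along a free ultrafilter, form the iterated weak limit
$$c=\lim_{m_1}\cdots\lim_{m_r}G(\mathbf m).$$
Let $f_{\mathbf m}$ be a functional of norm at most one that norms $G(\mathbf m)-c$. If $m_1<n_1<\dots<m_r<n_r$, then $d(u_{\mathbf m},u_{\mathbf n})=1/r$, so
$$\|G(\mathbf m)-c\|\le\omega_F(1/r)+\langle G(\mathbf n)-c,f_{\mathbf m}\rangle.$$
Take ultrafilter limits in the order $n_r,m_r,\dots,n_1,m_1$. Each limit moves only one entry of the pairing, weakly or weak\*, so the last term tends to zero. Hence $\|G(\mathbf m)-c\|<\delta/2$ for some sets $\mathbf m$ with arbitrarily large minimum. Two successive such sets contradict separation.

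(b) The $2$-convexification $X^{(2)}$ of such a lattice $X$ [12, Section 1.d] has no sublattice isomorphic to $c_0$. Being $2$-convex, it has none isomorphic to $\ell_1$. Hence it is reflexive [14, Section 2.4]. For real $a,b$ and $\varepsilon>0$,
$$\tfrac12|a-b|^2\le\big|\,a|a|-b|b|\,\big|\le\tfrac1{2\varepsilon}|a-b|^2+\varepsilon(a^2+b^2).$$
By the lattice functional calculus, the Mazur mapping $x\mapsto\operatorname{sign}(x)|x|^{1/2}$ therefore embeds bounded subsets of $X$ uniformly in $X^{(2)}$ (compare [10]). Apply (a).

(c) Let $F=(F_i)$ be a uniformly continuous mapping into the sum, and let $\varepsilon>0$. The mapping $\mu\mapsto(\|F_i\mu\|)_i\in\ell_p$ is uniformly continuous. By (b) and Lemma 2.5, it varies by at most $\varepsilon$ on some $\Sigma_r(\mathbb L)$. So there is $l$ with $\|(F_i\mu)_{i>l}\|\le2\varepsilon$ throughout that set. Shrink the set until each of $F_1,\dots,F_l$ varies by at most $\varepsilon/l$. Then $F$ varies by at most $5\varepsilon$ on it. As $\varepsilon$ is arbitrary, $F$ is not separating. $\square$

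We call a bounded sequence $\{y_n\}$ *uniformly weakly Cauchy* if, for each $\varepsilon>0$, the number of $\varepsilon$-jumps of $\{f(y_n)\}$ is bounded uniformly over $\|f\|\le1$. Conditions of this kind occur in the study of the class $B_{1/2}$ in [8].

An *(s)-sequence* is a weakly Cauchy basic sequence $\{y_n\}$ such that $\sum c_n$ converges whenever $\sum c_ny_n$ does. On its closed span the functionals
$$\sigma_j\Big(\sum_nc_ny_n\Big)=c_1+\dots+c_j$$
are uniformly bounded, by the Banach–Steinhaus theorem. Every weakly Cauchy sequence that does not converge weakly has an (s)-subsequence [20, Section 2].

**Lemma 2.8.** *For a Banach space $X$, the following are equivalent:*

(a) *every uniformly weakly Cauchy sequence in $X$ converges weakly;*

(b) *there is no affine separating mapping $\Sigma\to X$;*

(c) *there is no affine uniform embedding $\Sigma\to X$.*

*Proof.* An affine mapping has the form $F\mu=\sum\mu_ny_n$. Put $V_0=0$ and
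$$V_N(f)=\sup\Big\{\sum_{i=1}^N|f(y_{n_i})-f(y_{m_i})|:m_1\le n_1\le m_2\le\dots\le n_N\Big\}.$$
For such indices, let $\mu$ put mass $1/N$ at the end of each pair where $f$ is larger, and let $\nu$ put it at the other end. The intervals $(m_i,n_i]$ are disjoint, so $d(\mu,\nu)\le1/N$. Hence
$$V_N(f)\le N\omega_F(1/N)\|f\|.\tag{2.2}$$
By (2.2) and Lemma 2.4, $F$ is uniformly continuous if and only if $\{y_n\}$ is uniformly weakly Cauchy.

If $\{y_n\}$ converges weakly, Mazur's theorem shows that $F$ is not separating. So (a) implies (b), and (b) clearly implies (c).

If (a) fails, there is a uniformly weakly Cauchy (s)-sequence. The corresponding $F$ is uniformly continuous and satisfies $d(\mu,\nu)\le\sup_j\|\sigma_j\|\,\|F\mu-F\nu\|$. So (c) fails. $\square$

## 3. Main results

In Propositions 3.1 and 3.2 and Theorems 3.3 and 3.4, we use the following setting:

- $E$ is a UG space;
- $T:E\to E$ is nonexpansive and $Fix(T)\ne\emptyset$;
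- $(A,h,\gamma)$ is admissible and $B=A-\gamma h$;
- $\eta\in(\gamma k,\bar\gamma)$ is fixed and $\kappa=\eta-\gamma k$.

Then
$$\langle Bx-By,J(x-y)\rangle\ge\kappa\|x-y\|^2.\tag{3.1}$$
We have $\|(I+tA)y\|\ge(1+t\bar\gamma)\|y\|$. Taking $y=(I-tA)x$ gives
$$\|I-tA\|\le\frac{1+t^2\|A\|^2}{1+t\bar\gamma}\le1-t\eta,\qquad0<t\le t_0,\tag{3.2}$$
for some $t_0>0$. By Lemma 2.1 with $c=1-t\kappa$, equation (1.1) has a unique solution for these $t$. Write
$$g_t=ATx_t-\gamma h(x_t),\qquad\text{so that}\qquad x_t-Tx_t=-tg_t.$$

The first proposition is essentially contained in [9].

**Proposition 3.1.**

(a) *The net $\{x_t\}$ is bounded, $x_t-Tx_t\to0$, and $g_t-Bx_t\to0$.*

(b) *For every $y\in E$, $\ t\langle g_t,J(x_t-y)\rangle\le\|y-Ty\|\,\|x_t-y\|$.*

(c) *Any strong cluster point of $\{x_t\}$ as $t\to0$ is the unique solution $p\in Fix(T)$ of*
$$\langle Bp,J(p-q)\rangle\le0,\qquad\forall q\in Fix(T).\tag{3.3}$$

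*Proof.* For $q\in Fix(T)$, (1.1) and (3.2) give
$$\|x_t-q\|^2\le(1-t\kappa)\|x_t-q\|^2+t\|Bq\|\,\|x_t-q\|.$$
So $\{x_t\}$ and $\{g_t\}$ are bounded, and (a) follows. Part (b) follows from $\langle(I-T)x_t-(I-T)y,J(x_t-y)\rangle\ge0$. Together they give
$$\limsup_{t\to0}\langle Bx_t,J(x_t-q)\rangle\le0,\qquad\forall q\in Fix(T).\tag{3.4}$$
Passing to a cluster point gives (3.3). Uniqueness follows from (3.1). $\square$

Next we construct the mapping on $\Sigma$. Put $\lambda_n=2^{-n^2}$, and let $R_nx$ be the solution $y$ of $y=\lambda_nx+(1-\lambda_n)Ty$. This equation shows that $R_n$ is nonexpansive and that, for $p\in Fix(T)$,
$$R_np=p,\qquad\|R_nx-TR_nx\|\le2\lambda_n\|x-p\|,\qquad\|R_nx-x\|\le\lambda_n^{-1}\|x-Tx\|.\tag{3.5}$$

Fix $p\in Fix(T)$ and $e\in E$. For $\mu\in\Sigma$, define $a_n=a_n(\mu)$ by backward recursion:
$$a_n=p\quad(n>\max\operatorname{supp}\mu),\qquad a_n=R_n(a_{n+1}+\mu_ne).\tag{3.6}$$
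The second equation then holds for every $n$.

**Proposition 3.2.** *The mapping $\mu\mapsto a_1(\mu)$ is uniformly continuous on $\Sigma$, and it is affine if $T$ is affine. Moreover, $\|a_1(\mu)-Ta_1(\mu)\|\to0$ as $\min\operatorname{supp}\mu\to\infty$.*

*Proof.* Put $b_n=a_{n+1}+\mu_ne$. By backward induction,
$$\|a_n-p\|\le\|b_n-p\|\le\bar\mu_n\|e\|\le\|e\|.\tag{3.7}$$
So (3.5) gives $\|a_n-Ta_n\|\le2\lambda_n\|e\|$. Since $2\lambda_{n+1}/\lambda_n=4^{-n}$, we obtain
$$\|a_n-a_{n+1}\|\le\mu_n\|e\|+\|R_na_{n+1}-a_{n+1}\|\le(\mu_n+4^{-n})\|e\|.$$
Consequently $\sum_n\|b_n-b_{n+1}\|\le(\frac43+2)\|e\|$.

Let $\mu,\nu\in\Sigma$, and put
$$v_n=a_n(\mu)-a_n(\nu),\qquad w_n=b_n(\mu)-b_n(\nu)=v_{n+1}+(\mu_n-\nu_n)e.$$
Then $\|w_n\|\le2\|e\|$ and $\sum_n\|w_n-w_{n+1}\|\le7\|e\|$. Nonexpansiveness of $R_n$ and (2.1) give
$$\|v_n\|^2\le\|w_n\|^2\le\|v_{n+1}\|^2+2(\mu_n-\nu_n)\langle e,Jw_n\rangle.$$
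As $v_n=0$ for large $n$, summation yields
$$\|v_1\|^2\le2\sum_n(\mu_n-\nu_n)\langle e,Jw_n\rangle.$$

Given $\varepsilon>0$, choose $\delta>0$ such that $|\langle e,Jx-Jy\rangle|\le\varepsilon$ whenever $\|x\|,\|y\|\le2\|e\|$ and $\|x-y\|\le\delta$. The sequence $\langle e,Jw_n\rangle$ has at most $L=7\|e\|/\delta$ $\varepsilon$-jumps. By Lemma 2.4,
$$\|a_1(\mu)-a_1(\nu)\|^2\le4\varepsilon+8\|e\|^2(L+1)\,d(\mu,\nu).$$
Since $L$ does not depend on $\mu$ or $\nu$, this proves uniform continuity. If $T$ is affine, so is each $R_n$, and hence so is $a_1$.

Finally, let $m=\min\operatorname{supp}\mu$. For $n<m$ we have $a_n=R_na_{n+1}$, so
$$\|a_n-a_m\|\le\|a_{n+1}-a_m\|+\|R_na_m-a_m\|\le\|a_{n+1}-a_m\|+4^{1-m}\|e\|.$$
Thus $\|a_1-Ta_1\|\le(2m4^{1-m}+2\lambda_m)\|e\|\to0$. $\square$

We can now prove the convergence theorem.

**Theorem 3.3.** *Assume one of the following:*

(H1) *$T(D)$ is $\Sigma$-free for every ball $D\subset E$; equivalently, $\Sigma$ embeds uniformly in none of the spaces $T(D)^{\mathbb N}$;*

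(H2) *$T$ is affine, and there is no affine uniform embedding of $\Sigma$ in $E$.*

*Then $x_t$ converges strongly as $t\to0$ to the unique solution of (3.3) in $Fix(T)$.*

*Proof.* By Proposition 3.1(c), it suffices to show that $z_i=x_{t_i}$ has a convergent subsequence whenever $t_i\to0$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and put
$$\phi(x)=\lim_{i,\mathcal U}\|x-z_i\|^2.$$
This function is continuous and has bounded sublevel sets. By (3.5), $R_nz_i-z_i\to0$ for each $n$. Therefore $\phi(R_nx)\le\phi(x)$.

**Step 1.** Let $p\in Fix(T)$, $e\in E$ and $\ell=\lim_{i,\mathcal U}\langle e,J(z_i-p)\rangle$. We find fixed points $q_\tau$, $0<\tau\le1$, such that
$$\|q_\tau-p\|\le\tau\|e\|,\qquad\phi(q_\tau)\le\phi(p)-2\tau\ell+o(\tau)\quad(\tau\to0).\tag{3.8}$$

Since $E$ is a UG space,
$$\theta(\tau)=\sup\{|\langle e,J(x-z_i)-J(p-z_i)\rangle|:\|x-p\|\le\tau\|e\|,\ i\ge1\}$$
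tends to zero with $\tau$. Apply (3.6) with $\tau e$ in place of $e$. By (2.1) and (3.7),
$$\phi(a_n)\le\phi(a_{n+1}+\tau\mu_ne)\le\phi(a_{n+1})+2\tau\mu_n(\theta(\tau)-\ell).$$
Hence, for every $\mu\in\Sigma$,
$$\|a_1(\mu)-p\|\le\tau\|e\|,\qquad\phi(a_1(\mu))\le\phi(p)+2\tau(\theta(\tau)-\ell).$$

The mapping $F=T\circ a_1$ is uniformly continuous and takes values in the image under $T$ of a ball. Under (H1) it therefore satisfies the hypothesis of Lemma 2.5. Under (H2) it is affine, and it satisfies that hypothesis by Lemma 2.8. So there are $\mu^j$ with $\min\operatorname{supp}\mu^j\to\infty$ such that $Ta_1(\mu^j)$ converges. By Proposition 3.2, $a_1(\mu^j)$ has the same limit $q_\tau$. This limit is a fixed point and satisfies (3.8).

**Step 2.** We find approximate critical points of $\phi$ in $Fix(T)$.

Fix $q_0\in Fix(T)$ and $\delta>0$. Ekeland's principle [6], applied on the complete metric space $Fix(T)$, gives a fixed point $p_\delta$ with $\phi(p_\delta)\le\phi(q_0)$ and
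$$\phi(q)\ge\phi(p_\delta)-2\delta\|q-p_\delta\|,\qquad\forall q\in Fix(T).$$
The points $p_\delta$ form a bounded set. Apply Step 1 at $p_\delta$, divide by $2\tau$, and let $\tau\to0$. We obtain
$$\lim_{i,\mathcal U}\langle e,J(z_i-p_\delta)\rangle\le\delta\|e\|,\qquad\forall e\in E.\tag{3.9}$$

**Step 3.** We extract a convergent subsequence.

By (3.1), (3.4), and (3.9) with $e=-Bp_\delta$,
$$\kappa\phi(p_\delta)\le\lim_{i,\mathcal U}\langle Bz_i-Bp_\delta,J(z_i-p_\delta)\rangle\le\delta\|Bp_\delta\|.$$
Since $B$ is bounded on bounded sets, $\phi(p_\delta)\to0$ as $\delta\to0$. Also,
$$\|p_\delta-p_{\delta'}\|\le\phi(p_\delta)^{1/2}+\phi(p_{\delta'})^{1/2}.$$
So $p_\delta$ converges to a point $p$ with $\phi(p)=0$, and a subsequence of $\{z_i\}$ converges to $p$. $\square$

The passage to the explicit algorithms follows the method of [9, 21].

**Theorem 3.4.** *Suppose that $x_t\to p$, as is the case under (H1) or (H2), and that $h$ is $k$-Lipschitzian. Let $x_1\in E$ and*
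$$x_{n+1}=\alpha_n\gamma h(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)Tx_n,$$
*where $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Assume one of the following:*

(i) *$\beta_n=0$ and $|\alpha_{n+1}-\alpha_n|\le o(\alpha_{n+1})+\varepsilon_n$, where $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$;*

(ii) *$\beta_n\in(0,1)$ and $0<\liminf\beta_n\le\limsup\beta_n<1$.*

*Then $x_n\to p$.*

*Proof.* Write $x_{n+1}=H_nx_n$. By (3.2), $H_n$ is $(1-\kappa\alpha_n)$-Lipschitzian for large $n$. Also $H_np=p-\alpha_nBp$. Hence $\{x_n\}$ is bounded, and
$$x_{n+1}=\beta_nx_n+(1-\beta_n)z_n,\qquad\text{where }z_n-Tx_n\to0.$$
In case (i), there is a constant $c$ such that, for large $n$,
$$\|x_{n+2}-x_{n+1}\|\le(1-\kappa\alpha_{n+1})\|x_{n+1}-x_n\|+c|\alpha_{n+1}-\alpha_n|.$$
Lemma 2.2 gives $x_{n+1}-x_n\to0$. In case (ii), Lemma 2.3 gives $z_n-x_n\to0$. In both cases $x_n-Tx_n\to0$.

By Proposition 3.1(b), $\limsup_n\langle g_t,J(x_t-x_n)\rangle\le0$ for each $t$. Let $t\to0$. Since $g_t\to Bp$ and $\langle Bp,J(\cdot)\rangle$ is uniformly continuous on bounded sets, we get $\limsup_n\langle Bp,J(p-x_n)\rangle\le0$. By (2.1), for large $n$,
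$$\|x_{n+1}-p\|^2\le(1-\kappa\alpha_n)\|x_n-p\|^2+2\alpha_n\langle Bp,J(p-x_{n+1})\rangle.$$
Lemma 2.2 completes the proof. $\square$

We turn to the converses. The first shows that (H1) is the weakest sufficient condition on the range that is preserved by countable powers and inherited under uniform embeddings.

**Theorem 3.5.** *There are an equivalent UG norm on $c_0$ and a nonexpansive mapping $T:c_0\to c_0$ such that $Fix(T)=\{0\}$, the range of $T$ embeds uniformly in the completion of $\Sigma$, and $T$ fails the convergence property.*

*Consequently, the following are equivalent for a complete metric space $M$:*

(a) *every nonexpansive self-mapping of a UG space that has a fixed point, and whose range embeds uniformly in $M^{\mathbb N}$, has the convergence property;*

(b) *$\Sigma$ does not embed uniformly in $M^{\mathbb N}$.*

*Proof.* For $f\in\ell_1=c_0^*$, put
$$\psi_j^\pm(f)=\sum_{n\ge j}\max\{\pm f_n,0\},\qquad|f|^2=\sum_{j\ge1}2^{-j}\big(\psi_j^+(f)^2+\psi_j^-(f)^2\big).$$
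This defines a weak\* lower semicontinuous norm with $\frac12\|f\|_1\le|f|\le\|f\|_1$. Every nonnegative convex function $\psi$ satisfies
$$\operatorname{gap}(\psi^2)(f,g)\ge\tfrac14(\psi(f)-\psi(g))^2.$$
So if $|f_i|=|g_i|=1$ and $|f_i+g_i|\to2$, then $\psi_j^\pm(f_i)-\psi_j^\pm(g_i)\to0$ for every $j$. Taking differences in $j$ shows that $f_i-g_i\to0$ coordinatewise, hence weak\*. The corresponding norm on $c_0$ is therefore UG.

Let
$$\Delta=\{y\in c_0:1\ge y_1\ge y_2\ge\dots\ge0\}.$$
In the supremum metric, $\Delta$ is the completion of $\Sigma$, through $\mu\mapsto(\bar\mu_2,\bar\mu_3,\dots)$. For $y\in c_0$, define
$$z_n=\max\{0,\min\{1,y_1,\dots,y_n\}\},\qquad(Ty)_n=z_1-\big(1-\tfrac1n\big)(z_1-z_n).$$
Then $z\in\Delta$ and $Ty\in\Delta$.

For $y,y'\in c_0$, the number $(Ty-Ty')_n$ lies in the convex hull of $0,\ y_1-y_1',\dots,y_n-y_n'$. Write it as $\sum_{j\le n}L_{nj}(y_j-y_j')$, with $L_{nj}\ge0$ and $\sum_jL_{nj}\le1$. Given $f\in\ell_1$, put $g_j=\sum_{n\ge j}L_{nj}f_n$. Then
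$$f(Ty-Ty')=g(y-y'),\qquad\psi_j^\pm(g)\le\psi_j^\pm(f)\quad\text{for all }j.$$
Thus $|g|\le|f|$, and $T$ is nonexpansive.

A fixed point $y$ lies in $\Delta$, so $z=y$ and $y_n=y_1$ for all $n$. Hence $Fix(T)=\{0\}$. Let $u=(1,0,0,\dots)$. The solution of $x_t=tu+(1-t)Tx_t$ lies in $\Delta$ and has first coordinate $1$. By Proposition 3.1(c), it does not converge.

If (b) fails, the embedding of $\Sigma$ extends to $\Delta$ by completeness, so this example contradicts (a). If (b) holds, then $M^{\mathbb N}$ is $\Sigma$-free by Lemma 2.6, and Theorem 3.3 gives (a). $\square$

The second converse builds the counterexample inside the given space.

**Theorem 3.6.** *For a Banach space $X$, the following are equivalent:*

(a) *in every UG space isomorphic to a subspace of $X$, every affine nonexpansive self-mapping with a fixed point has the convergence property;*

(b) *there is no affine uniform embedding of $\Sigma$ in $X$;*

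(c) *every uniformly weakly Cauchy sequence in $X$ converges weakly.*

*Proof.* Lemma 2.8 gives the equivalence of (b) and (c). Theorem 3.3 shows that (b) implies (a).

Suppose that (c) fails. Choose a uniformly weakly Cauchy (s)-sequence $\{y_n\}$, and let $Y$ be its closed span. We construct a counterexample to (a) on $Y$.

**Step 1.** We define a family of projections. For $y=\sum c_ny_n$, put
$$P_jy=\sigma_j(y)y_j+\sum_{n>j}c_ny_n.$$
These operators are uniformly bounded, and
$$P_1=I,\qquad P_jy_n=y_{\max\{j,n\}},\qquad P_jP_l=P_{\max\{j,l\}}.$$
Replace the norm by a suitable multiple of $\sup_j\|P_jy\|$. We may then assume that $\|P_j\|\le1$ and $\|y_n\|\le1$. By (2.2), there are numbers $\eta_N\to0$ such that $V_N(f)\le N\eta_N\|f\|$ on $Y^*$.

**Step 2.** We construct convex functions that are almost nonincreasing under each $P_j^*$.

Put $W_N=\frac1N\sum_{l=1}^NV_l$. For $f\in Y^*$ and $j\ge1$, let $s=|f(y_1)-f(y_j)|$. The definition of $V_l$ gives
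$$V_l(P_j^*f)\le V_l(f),\qquad s+V_l(P_j^*f)\le V_{l+1}(f).$$
Average the first inequality over $1\le l\le N$ and the second over $0\le l<N$. This gives
$$W_N(f)-W_N(P_j^*f)\ge\max\{0,\ s-\eta_N\|f\|\}.$$

Let $a=\|f\|+W_N(f)$ and $b=\|P_j^*f\|+W_N(P_j^*f)$. Then $a-b$ has the same lower bound, and $a+b\ge|f(y_1)|+|f(y_j)|$. Hence
$$a^2-b^2\ge(s-\eta_N\|f\|)\big(|f(y_1)|+|f(y_j)|\big)\ge f(y_j)^2-f(y_1)^2-2\eta_N\|f\|^2.$$
So the convex function $\Phi_N(f)=f(y_1)^2+(\|f\|+W_N(f))^2$ satisfies
$$\Phi_N(P_j^*f)\le\Phi_N(f)+2\eta_N\|f\|^2.\tag{3.10}$$

**Step 3.** We construct the UG norm.

Put $\Psi_N(f)=\sup_j\Phi_N(P_j^*f)$. This function is convex, even, $2$-homogeneous and weak\* lower semicontinuous. It is at most $(1+(2N+1)^2)\|f\|^2$, and $\Psi_N(P_j^*f)\le\Psi_N(f)$ for every $j$. By (3.10),
$$\Phi_N\le\Psi_N\le\Phi_N+2\eta_N\|\cdot\|^2.$$
Therefore, for $\|f\|,\|g\|\le1$,
$$\operatorname{gap}\Psi_N(f,g)\ge\tfrac14(f(y_1)-g(y_1))^2-2\eta_N.\tag{3.11}$$

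Define an equivalent dual norm by
$$|f|^2=\|f\|^2+\sum_{N,j\ge1}2^{-N-j}\Psi_N(P_j^*f).$$
The operators $P_j^*$ commute, so each of them is nonexpansive for this norm.

Suppose that $|f_i|=|g_i|=1$ and $|f_i+g_i|\to2$. All gaps are nonnegative, so $\operatorname{gap}\Psi_N(P_j^*f_i,P_j^*g_i)\to0$ for every $N$ and $j$. By (3.11),
$$\limsup_i\,(f_i(y_j)-g_i(y_j))^2\le8\eta_N.$$
Letting $N\to\infty$ shows that $f_i-g_i\to0$ weak\*. Thus the corresponding norm on $Y$ is UG, and every $P_j$ is nonexpansive for it.

**Step 4.** We show that $T=\sum_{j\ge1}2^{-j}P_j$ fails the convergence property.

This operator is linear and nonexpansive. If $c_n$ is the first nonzero coefficient of $y\in Y$, then the $n$th coefficient of $Ty$ is $(1-2^{-n})c_n$. So $Fix(T)=\{0\}$.

The bounded functional $\sigma=\lim_j\sigma_j$ satisfies $\sigma(y_1)=1$ and $\sigma T=\sigma$. Hence the solution of $x_t=ty_1+(1-t)Tx_t$ satisfies $\sigma(x_t)=1$. By Proposition 3.1(c), it does not converge. $\square$

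For two large classes of spaces, these theorems settle the nonlinear isomorphic question as well.

**Corollary 3.7.** *Consider the following property of a Banach space $X$:*

(P) *in every UG space isomorphic to a subspace of $X$, every nonexpansive self-mapping with a fixed point has the convergence property.*

*A Banach lattice has* (P) *if and only if it contains no isomorphic copy of $c_0$. A Banach space of type $p>1$ has* (P) *if and only if it is reflexive.*

*Proof.* Sufficiency follows in both cases from Lemma 2.7 and Theorem 3.3. Theorem 3.5 gives necessity for lattices.

Let $X$ have type $p>1$ and property (P). By Theorem 3.6 and the Eberlein–Šmulian theorem, it suffices to show that every bounded sequence has a uniformly weakly Cauchy subsequence.

By [3], there is a subsequence $\{y_n\}$ for which the limits
$$\Big\|\sum_{i=1}^Nc_ie_i\Big\|_*=\lim_{\substack{n_1\to\infty\\ n_1<\dots<n_N}}\Big\|\sum_{i=1}^Nc_iy_{n_i}\Big\|$$
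exist for all finite scalar sequences. This seminorm has type $p$ and is unchanged by increasing relabelings of the $e_i$.

Put $d_i=e_{2i}-e_{2i-1}$. Deleting a term from $\sum\pm d_i$ does not increase its seminorm. Indeed, after spreading out the other terms, we can replace that term, up to sign, by each of $L$ consecutive differences $e_{l+1}-e_l$. Their average has seminorm $O(1/L)$. Consequently
$$\Big\|\sum_{i=1}^Nd_i\Big\|_*\le2\min_\pm\Big\|\sum_{i=1}^N\pm d_i\Big\|_*=O(N^{1/p}).$$

Given $\varepsilon>0$, we can therefore choose $N$ and $n_0$ such that
$$\Big\|\sum_{i=1}^N(y_{n_i}-y_{m_i})\Big\|<\varepsilon N\qquad\text{whenever }n_0<m_1<n_1<\dots<m_N<n_N.$$
Suppose that $\|f\|\le1$ and $\{f(y_n)\}$ has $n_0+4N$ $\varepsilon$-jumps. Discard the first $n_0$ jumps, keep every second remaining one, and select $N$ of these with the same sign. They contradict the last inequality. So $\{y_n\}$ is uniformly weakly Cauchy. $\square$

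Theorem 3.3 also gives a form of Reich's theorem in which, apart from smoothness, only the domain of the operator is restricted.

**Corollary 3.8.** *Let $\mathcal A$ be an $m$-accretive operator with a zero in a UG space $E$. If the domain of $\mathcal A$ is $\Sigma$-free, then for every $u\in E$ the resolvent $(I+\lambda\mathcal A)^{-1}u$ converges strongly to a zero of $\mathcal A$ as $\lambda\to\infty$.*

*Proof.* The mapping $T=(I+\mathcal A)^{-1}$ satisfies (H1), and its fixed points are the zeros of $\mathcal A$. If $x_t=tu+(1-t)Tx_t$, then $Tx_t=(I+t^{-1}\mathcal A)^{-1}u$. $\square$

**Remark 3.9.** A Banach space has Kalton's property $\mathcal Q$ if there is a constant $C$ with the following property. For every $r$, each $1$-Lipschitzian mapping from the interlacing graph of $r$-element subsets of $\mathbb N$ into the space has image of diameter at most $C$ on the $r$-element subsets of some infinite set [10, 11]. Considering $\mathbf m\mapsto Fu_{\mathbf m}$ shows that such a space is $\Sigma$-free.

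The converse is false. Let $X_r$ be $\ell_1$ with the norm $\sup_n|\sum_{j\ge n}c_j|+r^{-1}\|c\|_1$. The $\ell_2$-sum of these spaces is $\Sigma$-free by Lemma 2.7, so it has (P). On $r$-element sets, the mapping $\mathbf m\mapsto\mathbf 1_{\mathbf m}\in X_r$ is $3$-Lipschitzian and keeps successive sets at distance at least $r$. So the sum fails $\mathcal Q$, and property $\mathcal Q$ is not necessary for convergence.

**Remark 3.10.** Theorem 3.4 cannot be extended to all continuous bounded strongly pseudocontractive $h$, although [9, Theorem 3.4] is stated for them. Take $E=\mathbb R$, $T=-I$, $A=I$, $\gamma=1$, $\beta_n=0$, $x_1=1$ and $h(x)=-3\max\{-1,\min\{1,x\}\}$. Then $|x_{n+1}|=3\alpha_n+(1-\alpha_n)|x_n|\ge1$ for all $n$, while $Fix(T)=\{0\}$.

**Remark 3.11.** Two questions are not settled here. The recursion (3.6) uses translations, so the proof of Theorem 3.3 does not cover mappings defined only on a general closed convex set. Also, for nonlinear mappings we have proved necessity in the sense of Theorem 3.5 and for the classes in Corollary 3.7. We do not claim that every Banach space with (P) is $\Sigma$-free.

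## References

[1] C. S. Barroso, *Every Banach space isomorphic to $c_0$ has the weak fixed point property*, arXiv:2612.09234, 2026.

[2] F. E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal. **24** (1967), 82–90.

[3] A. Brunel and L. Sucheston, *On B-convex Banach spaces*, Math. Systems Theory **7** (1974), 294–299.

[4] K. Deimling, *Zeros of accretive operators*, Manuscripta Math. **13** (1974), 365–374.

[5] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[6] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[7] V. P. Fonf, M. Lin, and P. Wojtaszczyk, *Ergodic characterizations of reflexivity of Banach spaces*, J. Funct. Anal. **187** (2001), 146–162.

[8] R. Haydon, E. Odell, and H. Rosenthal, *On certain classes of Baire-1 functions with applications to Banach space theory*, Lecture Notes in Math. **1470**, Springer, 1991, 1–35.

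[9] J. S. Jung, *Strong convergence of general iterative algorithms for nonexpansive mappings in Banach spaces*, J. Korean Math. Soc. **54** (2017), 1031–1047.

[10] N. J. Kalton, *Coarse and uniform embeddings into reflexive spaces*, Q. J. Math. **58** (2007), 393–414.

[11] G. Lancien, C. Petitjean, and A. Procházka, *On the coarse geometry of James spaces*, arXiv:1805.05171.

[12] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, Berlin, 1979.

[13] G. Marino and H. K. Xu, *A general iterative method for nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **318** (2006), 43–52.

[14] P. Meyer-Nieberg, *Banach Lattices*, Springer, Berlin, 1991.

[15] C. H. Morales and J. S. Jung, *Convergence of paths for pseudo-contractive mappings in Banach spaces*, Proc. Amer. Math. Soc. **128** (2000), 3411–3419.

[16] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000), 46–55.

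[17] OpenAI, *Fixed points of nonexpansive maps in reflexive Banach spaces*, preprint, September 24, 2026, github.com/openai/math.

[18] Y. Raynaud, *Espaces de Banach superstables, distances stables et homéomorphismes uniformes*, Israel J. Math. **44** (1983), 33–52.

[19] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl. **75** (1980), 287–292.

[20] H. Rosenthal, *A characterization of Banach spaces containing $c_0$*, J. Amer. Math. Soc. **7** (1994), 707–748.

[21] N. Shioji and W. Takahashi, *Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces*, Proc. Amer. Math. Soc. **125** (1997), 3641–3645.

[22] T. Suzuki, *Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals*, J. Math. Anal. Appl. **305** (2005), 227–239.

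[23] W. Takahashi and Y. Ueda, *On Reich's strong convergence theorems for resolvents of accretive operators*, J. Math. Anal. Appl. **104** (1984), 546–553.

[24] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. **66** (2002), 240–256.
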